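\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{result}{Result}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{\sc $XX^T$ matrices with independent entries:\\ a short proof by parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a real $p\times n$ matrix with independent entries, where $p/n\to y\in(0,\infty)$. Suppose that, after a negligible truncation, $n$ times the even moments of the entries converge uniformly to Riemann integrable profiles obeying a Carleman condition, and that the odd moments are at most $n^{-1+o(1)}$ in absolute value. Bose and Sen showed that the spectral distribution of $XX^T$ then converges, and that the limiting moments are sums over special symmetric partitions.

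We give a short proof of this theorem, including the moment formula. It rests on recording which letters have occurred an odd number of times in each initial segment of a word. It needs no centring, no induction on words and no count of pairs or quadruples of circuits.

We also prove their second theorem: under analogous assumptions, the expected spectral distribution of $AA^T$ converges for eight matrices $A$ of Toeplitz, Hankel, circulant and reverse circulant type. One lemma covers all eight.
\end{abstract}

\section{Introduction}

For a real symmetric $p\times p$ random matrix $M$ with eigenvalues $\lambda_1,\dots,\lambda_p$, write
\[
\mu_M=\frac1p\sum_{i=1}^p\delta_{\lambda_i},\qquad F^M(x)=\mu_M((-\infty,x]).
\]
We call $\mu_M$ the \textit{empirical spectral distribution} (ESD) of $M$, and $\E\mu_M$ its \textit{expected} ESD (EESD). A weak limit of either is a \textit{limiting spectral distribution} (LSD). Throughout, $p=p(n)$ and $p/n\to y\in(0,\infty)$, and the laws of all entries may depend on $n$. Our purpose is to simplify the proofs of the two main theorems of Bose and Sen \cite{BS}. They are stated below as Theorems \ref{thm:S} and \ref{thm:A}.

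\medskip
\noindent (a) The first concerns $S=XX^T$, where $X$ is $p\times n$ with independent entries. The study of its LSD began with Mar\v{c}enko and Pastur \cite{MP}. I.i.d.\ entries with exploding moments were treated by Zakharevich \cite{Zak} for Wigner matrices, and by Benaych-Georges and Cabanal-Duvillard \cite{BC} and Noiry \cite{Noi} for $S$. In \cite{BS} all the even moments of an entry may also depend on its position. The limiting moments are then sums over the \textit{special symmetric} partitions, or words, introduced in \cite{BSSS}.

The main combinatorial task is to show that exactly these words contribute. We do so by writing down the tree that belongs to a word. Let $D_t$ be the set of letters that occur an odd number of times among its first $t$ letters. Then $D_0,D_1,\dots$ is a walk on a discrete cube. The word is special symmetric precisely when this walk is closed and uses a single edge in each coordinate direction, and such edges cannot form a cycle. The rest of the proof is a Riemann sum and standard inequalities. Section \ref{sec:relation} compares the argument with earlier ones and gives the origin of its ingredients.

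\medskip
\noindent (b) The second theorem concerns $S_A=AA^T$, where $A=((x_{L(i,j)}))$ is a $p\times n$ matrix built from independent variables $x_l$ and one of the following \textit{link functions}.
\[
\begin{array}{ll@{\qquad}ll}
T^{(s)}: & |i-j| & T: & i-j\\[2pt]
H^{(s)}: & i+j & H: & \pm(i+j),\ \text{with $+$ iff } i\ge j\\[2pt]
R^{(s)}: & (i+j-2)\bmod n & R: & \pm[(i+j-2)\bmod n],\ \text{with $+$ iff } i\le j\\[2pt]
C^{(s)}: & \frac n2-\big|\frac n2-|i-j|\big| & C: & (j-i)\bmod n
\end{array}
\]
These give the symmetric and asymmetric Toeplitz, Hankel, reverse circulant and circulant matrices. For i.i.d.\ inputs the LSD of $S_A$ was obtained in \cite{BGS}, building on the volume method of Bryc, Dembo and Jiang \cite{BDJ}. Symmetric square matrices with more general inputs were studied in \cite{BSS}. The proof in \cite{BS} takes the patterns one at a time. We use only one property that they share: each link function is piecewise of the form $\pm i\pm j+cn+d$.

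\section{Main results}

Let $[k]=\{1,\dots,k\}$ and let $\mathcal P(k)$ be the set of partitions of $[k]$. For a sequence $\{M_k\}$ and a partition $\sigma$, put $M_\sigma=\prod_{V\in\sigma}M_{|V|}$. The sup norm is denoted by $\|\cdot\|$.

\medskip
\noindent\textbf{Assumption A.} For some $t_n\in[0,\infty]$, the variables $y_{ij}=x_{ij}\one_{\{|x_{ij}|\le t_n\}}$ have the following properties.
\begin{enumerate}
\item[(i)] For each $k\ge1$ there are bounded Riemann integrable functions $g_{2k,n}$ on $[0,1]^2$ such that
\begin{align}
& n\,\E y_{ij}^{2k}=g_{2k,n}(i/p,\,j/n)\qquad (i\in[p],\ j\in[n]),\label{even}\\
& n^{\theta}\max_{i,j}\big|\E y_{ij}^{2k-1}\big|\to0\qquad\text{for every }\theta<1.\label{odd}
\end{align}
\item[(ii)] For each $k$, $g_{2k,n}$ has a uniform limit $g_{2k}$ as $n\to\infty$.
\item[(iii)] With $M_{2k}=\|g_{2k}\|$, $M_{2k-1}=0$ and $\alpha_k=\sum_{\sigma\in\mathcal P(2k)}M_\sigma$,
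\begin{equation}\label{carleman}
\sum_{k\ge1}\alpha_k^{-1/(2k)}=\infty .
\end{equation}
\end{enumerate}

\begin{theorem}[{\cite[Theorem 2.1]{BS}}]\label{thm:S}
Let $X=((x_{ij}))$ be a real $p\times n$ matrix with independent entries satisfying Assumption A, where $p/n\to y\in(0,\infty)$. Put $Z=((y_{ij}))$.
\begin{enumerate}
\item[(a)] Almost surely, the ESD of $S_Z=ZZ^T$ converges weakly to a non-random probability measure $\mu$. It is the only probability measure on $[0,\infty)$ with the moments \eqref{moments}.
\item[(b)] If in addition
\begin{equation}\label{trunc}
\frac1n\sum_{i,j}x_{ij}^2\one_{\{|x_{ij}|>t_n\}}\to0
\end{equation}
almost surely (respectively, in probability), then the ESD of $S=XX^T$ converges weakly to $\mu$ almost surely (respectively, in probability).
\end{enumerate}
\end{theorem}

For the patterned matrices the input is $\{x_l:|l|\le n+p\}$. Let $I$ be a fixed compact interval containing all the points $l/n$.

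\medskip
\noindent\textbf{Assumption B.} For some $t_n\in[0,\infty]$, the variables $y_l=x_l\one_{\{|x_l|\le t_n\}}$ have the following properties.
\begin{enumerate}
\item[(i)] For each $k\ge1$ there are bounded Riemann integrable functions $f_{2k,n}$ on $I$ with $n\,\E y_l^{2k}=f_{2k,n}(l/n)$ for all $l$. Also $n^\theta\max_l|\E y_l^{2k-1}|\to0$ for every $\theta<1$.
\item[(ii)] For each $k$, $f_{2k,n}$ has a uniform limit $f_{2k}$ as $n\to\infty$.
\item[(iii)] Condition \eqref{carleman} holds with $M_{2k}=\|f_{2k}\|$ and $M_{2k-1}=0$.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 2.2]{BS}}]\label{thm:A}
Let $A=((x_{L(i,j)}))$ be any of the eight $p\times n$ matrices above, where $p/n\to y\in(0,\infty)$ and the $x_l$ are real, independent and satisfy Assumption B. Put $Z_A=((y_{L(i,j)}))$. Then the EESD of $S_{Z_A}=Z_AZ_A^T$ converges weakly to a probability measure $\mu_A$, whose moments are given in terms of $\{f_{2k}\}$ by \eqref{momentsA}. If in addition
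\begin{equation}\label{truncA}
\sum_l\E\big[x_l^2\one_{\{|x_l|>t_n\}}\big]\to0,
\end{equation}
then the EESD of $S_A=AA^T$ also converges weakly to $\mu_A$.
\end{theorem}

The next two remarks compare these assumptions with their wording in \cite{BS}. They are not needed for the proofs.

\begin{remark}
The Carleman condition is printed in \cite{BS} as $\sum_k\alpha_{2k}^{-1/(2k)}=\infty$. This implies \eqref{carleman}, which is the form used in \cite{BSSS}. Indeed, placing two partitions side by side gives $\alpha_{2k}\ge\alpha_k^2$, so the printed terms are at most the squares of the terms in \eqref{carleman}. Condition \eqref{carleman} covers Bernoulli$(\lambda/n)$ entries, for which $\alpha_k\le\max(1,\lambda)^k(2k)^{2k}$.
\end{remark}

\begin{remark}
We have written out conventions on which the proofs in \cite{BS} rely. Odd moments are bounded in absolute value, and at every index. In Assumption B, integrability is in the sense of Riemann, since Lebesgue integrability gives no control at the points $l/n$. The interval $I$ contains these points; in \cite{BS} it is $[-(1+y),1+y]$.

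The conventions on odd moments cannot be dropped. Let the last column of $X$ be zero. Let the other entries equal $-n^{-1/2}$ for even $n$, and be independent fair signs times $n^{-1/2}$ for odd $n$. Then Assumption A holds without the absolute values in \eqref{odd}. But $X$ has rank one for even $n$, while the LSD along odd $n$ has mean $1$. Similarly, a bound only for $0\le l\le n-1$, as printed in \cite[(2.5)]{BS}, is not enough: in $T$, take $x_l=0$ for $l\ge0$ and alternate in the same way for $l<0$.
\end{remark}

\section{Details for the $S$ matrix}

We fix notation, place the argument among the earlier ones, and then prove Theorem \ref{thm:S}.

\subsection{Preliminaries}\label{sec:prelim}

\noindent\textbf{Walks and words.} The \textit{graph} of a walk $v_0,\dots,v_{2k}$ consists of the vertices and unoriented edges that it visits. Number these edges $1,\dots,b$ in order of first use, and let $\omega[t]$ be the number of the edge $\{v_{t-1},v_t\}$. The string $\omega=\omega[1]\cdots\omega[2k]$ is the \textit{word} of the walk. In general, a word is a string whose \textit{letters} $1,\dots,b$ first appear in this order. Grouping the positions that carry the same letter identifies the words of length $2k$ with $\mathcal P(2k)$. We write $k_a$ for the number of appearances of the letter $a$, and call $\omega$ \textit{even} if every $k_a$ is even.

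\medskip
\noindent\textbf{Circuits.} A \textit{circuit} is a closed walk $\pi(0),\dots,\pi(2k)=\pi(0)$, starting at a row, in the complete bipartite graph on the $p$ rows and the $n$ columns. Let $\xi_\pi(t)\in[p]\times[n]$ be the (row, column) pair formed by $\pi(t-1)$ and $\pi(t)$. The $k$th moment of the EESD of $S_Z$ is
\begin{equation}\label{trace}
\frac1p\E\Tr S_Z^k=\frac1p\sum_\pi\E Y_\pi,\qquad Y_\pi=\prod_{t=1}^{2k}y_{\xi_\pi(t)} .
\end{equation}
Implied constants may depend on $k$, but not on $n$ or $\pi$.

\medskip
\noindent\textbf{Observation 1.} \textit{Any $O(n^b)$ circuits whose words have $b$ letters contribute $O(n^{-1/2})$ to \eqref{trace}.} Indeed, by independence $\E Y_\pi$ is a product of $b$ moments. By Assumption A(i) and (ii), each of them, even or odd, is $O(n^{-1+1/(2b)})$. Hence $\E Y_\pi=O(n^{-b+1/2})$. Letters that appear only once are allowed here, which is why no centring is needed.

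\begin{definition}\label{def:SS}
An even word is \textit{special symmetric} if, between any two successive appearances of a letter, every other letter appears an even number of times. The set of such words of length $2k$ is $SS(2k)$.
\end{definition}

Two further properties are listed in the definition in \cite{BS}. They are automatic, as noted there; see also Remark \ref{rem:dictionary}.

\medskip
\noindent\textbf{The parity walk.} Let $\omega$ be a word of length $2k$ with $b$ letters. Put
\[
D_0=\emptyset,\qquad D_t=D_{t-1}\,\triangle\,\{\omega[t]\}\quad(1\le t\le 2k).
\]
This is a walk on the cube of subsets of $[b]$, in which two sets are adjacent if they differ in one letter. Call its graph $G_\omega$. A vertex is \textit{even} or \textit{odd} according to its cardinality, so $D_t$ has the parity of $t$. For $s\le t$, the set $D_s\triangle D_t$ consists of the letters that appear an odd number of times in positions $s+1,\dots,t$. Thus $\omega\in SS(2k)$ if and only if
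\begin{equation}\label{SS}
D_{2k}=D_0,\quad\text{and}\quad D_s=D_{t-1}\ \text{ for all successive appearances $s<t$ of a letter.}
\end{equation}

We use the following textbook facts.

\begin{result}\label{tools}
\begin{enumerate}
\item[(i)] (Method of moments.) Suppose the moments of probability measures $\nu_n$ on $[0,\infty)$ converge to finite limits $\beta_k$, and $\sum_k\beta_k^{-1/(2k)}=\infty$. Then exactly one probability measure on $[0,\infty)$ has moments $\beta_k$, and $\nu_n$ converges weakly to it. This is the usual theorem \cite[Appendix B.1]{BaiS}, applied to the symmetric laws of $\pm\sqrt{U_n}$ with $U_n\sim\nu_n$.
\item[(ii)] (Interlacing \cite[Section 4.3]{HJ}.) If $M$ is real symmetric of order $p$ and $v\in\mathbb R^p$, then $0\le F^M(x)-F^{M+vv^T}(x)\le1/p$ for all $x$.
\item[(iii)] (Bounded differences \cite{McD}.) Let $\Phi$ be a function of $n$ independent random vectors that changes by at most $c$ when any one of them is changed. Then $\mathbb P(|\Phi-\E\Phi|\ge\epsilon)\le2\exp(-2\epsilon^2/(nc^2))$ for all $\epsilon>0$.
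\item[(iv)] (Singular values \cite[Theorem A.37]{BaiS}.) For a real $p\times n$ matrix $B$, let $s_1(B)\ge\dots\ge s_p(B)$ be the square roots of the eigenvalues of $BB^T$. For any two such matrices, $\sum_i(s_i(B)-s_i(\tilde B))^2\le\sum_{i,j}(B_{ij}-\tilde B_{ij})^2$.
\end{enumerate}
\end{result}

For probability measures on $[0,\infty)$, let $\rho(\nu,\nu')$ be the supremum of $|\int h(\sqrt x)\,d(\nu-\nu')(x)|$ over all $1$-Lipschitz $h$ with $\|h\|\le1$. This is the bounded Lipschitz metric transported by the homeomorphism $x\mapsto\sqrt x$, so it metrizes weak convergence. By (iv) and the Cauchy--Schwarz inequality,
\begin{equation}\label{metric}
\rho(\mu_{BB^T},\mu_{\tilde B\tilde B^T})\le\frac1p\sum_i|s_i(B)-s_i(\tilde B)|\le\Big(\frac1p\sum_{i,j}(B_{ij}-\tilde B_{ij})^2\Big)^{1/2}.
\end{equation}

\subsection{Relation to existing results on the $S$ matrix}\label{sec:relation}

\noindent\textbf{Trees.} That only walks on trees survive in \eqref{trace} is classical. See \cite{BG,Zak} for sparse and size dependent entries, \cite{Zhu} for variance profiles, and \cite[Lemma 1]{Noi} for $S$. The last is closest to our Steps 1 and 2. It treats centred i.i.d.\ entries, and is followed there by a count of pairs of walks, which gives convergence in probability.

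\medskip
\noindent\textbf{Special symmetric words.} Their correspondence with walks on trees is due to \cite{BSSS}. It is derived there by repeatedly deleting letters (Lemmas 3.1--3.3), and \cite{BS} imports these lemmas and adds an induction for rectangular matrices. Pernici \cite{Per} shortened the definition and generalized the correspondence. Avena, Hazra and Malhotra \cite{AHM} obtain it by composing the partition with a cyclic permutation. So the content of Lemma \ref{lem:tree} is known, and our contribution is its direct proof. Parity vectors are a standard device for embedding graphs in cubes; see \cite{HM} and \cite[Theorem 2.2]{BMWW}. We do not know of an earlier use of them for these words.

\medskip
\noindent\textbf{Almost sure convergence and truncation.} In \cite{BS} these require a centring step, a count of quadruples of circuits and a separate strong law for $\sum y_{ij}^2$. We avoid the first by Observation 1 and the third by \eqref{metric}. The second is replaced by the concentration argument of Guntuboyina and Leeb \cite{GL}, which is reproduced in Step 3.

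\subsection{Proofs for the $S$ matrix}

\begin{lemma}\label{lem:tree}
Let $\omega$ be a word of length $2k$.
\begin{enumerate}
\item[(i)] If $\omega\in SS(2k)$, then its parity walk is closed and has word $\omega$, and $G_\omega$ is a tree.
\item[(ii)] If $\omega$ is the word of a closed walk $v_0,\dots,v_{2k}$ on a tree, then $\omega\in SS(2k)$, and $v_s=v_t$ if and only if $D_s=D_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{SS} the walk is closed, and successive appearances of a letter use the same edge of the cube. Different letters use different edges. So the word is $\omega$, and each letter is switched by exactly one edge of $G_\omega$. Around a cycle of the cube every letter is switched an even number of times. Hence the connected graph $G_\omega$ has no cycle.

(ii) Deleting an edge splits the tree into two parts, and the walk changes part exactly when it crosses that edge. So $D_s\triangle D_t$ is the set of edges that separate $v_s$ from $v_t$, and it is empty if and only if $v_s=v_t$. For the same reason, successive crossings $s<t$ of an edge have opposite directions, so that $v_s=v_{t-1}$. Together with $v_{2k}=v_0$, this gives \eqref{SS}.
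\end{proof}

For $\omega\in SS(2k)$ with $b$ letters, the tree $G_\omega$ has $b+1$ vertices. Let $r+1$ of them be even, where $r=r(\omega)$. Let $u_a$ be the even end and $w_a$ the odd end of the edge with letter $a$. The moments of $\mu$ will be
\begin{equation}\label{moments}
\beta_k=\sum_{\omega\in SS(2k)}y^{r(\omega)}\int_{[0,1]^{b+1}}\prod_{a=1}^bg_{k_a}(z_{u_a},z_{w_a})\,dz,
\end{equation}
with one variable $z_v$ for each vertex $v$ of $G_\omega$.

\begin{proof}[Proof of Theorem \ref{thm:S}]
(a) \textbf{Step 1} (Reduction to trees). The graph of a circuit with $b$ letters is connected and has $b$ edges. If it is not a tree, it has at most $b$ vertices. There are at most $(p+n)^bb^{2k}$ such circuits, so by Observation 1 they do not affect the limit of \eqref{trace}.

\medskip
\noindent\textbf{Step 2} (Convergence of the EESD). By Lemma \ref{lem:tree}, the remaining circuits are exactly those of the form $\pi(t)=\phi(D_t)$. Here $\omega\in SS(2k)$, and $\phi$ is an injective map that sends the even vertices of $G_\omega$ to rows and the odd vertices to columns. Each such circuit arises from just one pair $(\omega,\phi)$. By independence and \eqref{even}, a given $\omega$ contributes
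\[
\Big(\frac pn\Big)^r\frac1{p^{r+1}n^{b-r}}\sum_\phi\prod_{a=1}^bg_{k_a,n}\Big(\frac{\phi(u_a)}p,\frac{\phi(w_a)}n\Big)
\]
to \eqref{trace}. Replace each $g_{k_a,n}$ by its uniform limit $g_{k_a}$, which is again bounded and Riemann integrable, and admit the $O(n^b)$ non-injective maps $\phi$. The error is $o(1)$. What remains is $(p/n)^r$ times a Riemann sum for the integral in \eqref{moments}. Hence \eqref{trace} converges to $\beta_k$.

Since $r\le b\le k$, we have $\beta_k\le\max(1,y)^k\alpha_k$. By \eqref{carleman} and Result \ref{tools}(i), $\E\mu_{S_Z}$ converges weakly to the unique probability measure $\mu$ on $[0,\infty)$ with moments $\beta_k$.

\medskip
\noindent\textbf{Step 3} (Almost sure convergence). Write $S_Z=\sum_{j=1}^nZ_jZ_j^T$, where the columns $Z_j$ are independent, and fix $x$. The matrix $M=S_Z-Z_jZ_j^T$ does not involve $Z_j$, and $F^{S_Z}(x)\in[F^M(x)-1/p,\,F^M(x)]$ by Result \ref{tools}(ii). So changing one column changes $F^{S_Z}(x)$ by at most $1/p$. Result \ref{tools}(iii) gives
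\[
\mathbb P\big(|F^{S_Z}(x)-\E F^{S_Z}(x)|\ge\epsilon\big)\le2\exp(-2\epsilon^2p^2/n),
\]
which is summable in $n$. By the Borel--Cantelli lemma and Step 2, almost surely $F^{S_Z}(x)\to\mu((-\infty,x])$ for all $x$ in a countable dense set of continuity points. This proves (a).

\medskip
\noindent(b) By \eqref{metric},
\[
\rho(\mu_S,\mu)\le\rho(\mu_{S_Z},\mu)+\Big(\frac1p\sum_{i,j}x_{ij}^2\one_{\{|x_{ij}|>t_n\}}\Big)^{1/2}.
\]
The first term tends to zero almost surely by (a). The second does so in the sense assumed in \eqref{trunc}.
\end{proof}

\begin{remark}\label{rem:dictionary}
We translate into the notation of \cite{BS}. Let $\omega\in SS(2k)$, and let $i_a$ be the first position of the letter $a$. The \textit{generating vertices} of \cite{BS} are those at times $0,i_1,\dots,i_b$. The set $D_{i_a}$ contains $a$ and no earlier $D_t$ does. So $D_0,D_{i_1},\dots,D_{i_b}$ are distinct, and are all the vertices of $G_\omega$. Thus $r+1$ is the number of even generating vertices, and \eqref{moments} is formula (4.34) of \cite{BS}, with the row variable as the first argument of each $g_{k_a}$.

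The two further properties in their definition can be read off the tree. The vertex $D_{i_b}$ is a leaf other than $D_0$, so the last new letter occurs in runs of even length. Between successive appearances of a letter the walk is closed. It therefore crosses each edge equally often in the two directions, that is, equally often at odd and at even times.
\end{remark}

\section{Details for the $S_A$ matrices}

We isolate the property that the eight link functions share and prove Theorem \ref{thm:A} from it alone.

\subsection{Preliminaries}

\begin{definition}\label{def:link}
A link function $L$ with $|L|\le n+p$ is \textit{piecewise linear} if $[p]\times[n]$ is the disjoint union of $q$ pieces, possibly empty, with two properties. Each piece is cut out of $[p]\times[n]$ by finitely many inequalities
\[
e_1i+e_2j+e_3n+e_4\ge0,\qquad(e_1,e_2)\ne(0,0),
\]
and on each piece
\begin{equation}\label{link}
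L(i,j)=\pm i\pm j+cn+d .
\end{equation}
The number $q$, the signs and the integers $e_1,\dots,e_4,c,d$ do not depend on $n$.
\end{definition}

All eight link functions are piecewise linear. For $T$ and $H^{(s)}$ one piece is enough. For $T^{(s)}$ and $H$, cut according to whether $i\ge j$. For $C^{(s)}$, cut further according to whether $2|i-j|\le n$. For $C$ and $R^{(s)}$, cut according to the value of $\lfloor(j-i)/n\rfloor$ and of $\lfloor(i+j-2)/n\rfloor$ respectively; these values lie in a fixed finite set because $p/n$ is bounded. For $R$, cut the pieces of $R^{(s)}$ according to whether $i\le j$.

\medskip
\noindent\textbf{Words and types.} Circuits are as in Section \ref{sec:prelim}, and \eqref{trace} holds for $S_{Z_A}$ with $Y_\pi=\prod_ty_{L(\xi_\pi(t))}$. The word of $\pi$ now records which of the values $L(\xi_\pi(t))$ are equal. If the distinct values, in order of first appearance, are $l_1,\dots,l_b$, then
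\[
L(\xi_\pi(t))=l_{\omega[t]},\qquad \E Y_\pi=\prod_{a=1}^b\E y_{l_a}^{k_a}.
\]
So Observation 1 remains true under Assumption B. The \textit{type} of $\pi$ is the sequence $\tau\in[q]^{2k}$ in which $\tau_t$ is the piece containing $\xi_\pi(t)$. Let $\Pi(\omega,\tau)$ be the set of circuits with word $\omega$ and type $\tau$.

\subsection{Proofs for the $S_A$ matrices}

As in the Toeplitz case of \cite{BS}, we use $\pi(0)$ and the values of $L$ as coordinates. Fixing the type makes this possible for every pattern.

\begin{lemma}\label{lem:polytope}
Let $L$ be piecewise linear, and let the $x_l$ be independent and satisfy Assumption B. For every word $\omega$ with $b$ letters and every type $\tau$, the limit of $\frac1p\sum_{\pi\in\Pi(\omega,\tau)}\E Y_\pi$ exists. It is zero if $\omega$ is not even. If $\omega$ is even, it equals
\begin{equation}\label{integral}
\frac1y\int_{K(\omega,\tau)}\prod_{a=1}^bf_{k_a}(z_a)\,dz_0\,dz_1\cdots dz_b,
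\end{equation}
where $K(\omega,\tau)\subset[0,y]\times I^b$ is a convex polytope, possibly empty, that does not depend on the laws of the entries.
\end{lemma}

\begin{proof}
Put $m=(\pi(0),l_1,\dots,l_b)$; its coordinates are $O(n)$. Solving \eqref{link} for $\pi(t)$ gives
\[
\pi(t)=\pm\pi(t-1)\pm l_{\omega[t]}\pm(cn+d),
\]
with signs and constants determined by $t$ and $\tau_t$. Iterating, we get
\begin{equation}\label{linear}
\pi(t)=\Lambda_t(m)+c_tn+d_t,\qquad\Lambda_0(z)=z_0,\quad\Lambda_t(z)=\pm\Lambda_{t-1}(z)\pm z_{\omega[t]},
\end{equation}
where the linear forms $\Lambda_t$ and the integers $c_t,d_t$ do not depend on $n$. The coefficient of $z_0$ in $\Lambda_t$ is $\pm1$, and the coefficient of $z_a$ is odd exactly when $a\in D_t$.

Thus $m$ determines $\pi$. Conversely, $m\in\mathbb Z^{b+1}$ comes from a member of $\Pi(\omega,\tau)$ if and only if the sequence \eqref{linear} satisfies three conditions:
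\begin{enumerate}
\item[(C1)] $\pi(2k)=\pi(0)$;
\item[(C2)] for each $t$, $\xi_\pi(t)$ lies in the piece $\tau_t$ of $[p]\times[n]$;
\item[(C3)] $l_1,\dots,l_b$ are distinct.
\end{enumerate}

\noindent Case 1: (C1) is not an identity in $m$ and $n$. If $\Lambda_{2k}\ne\Lambda_0$, it determines one coordinate of $m$ from the others. If $\Lambda_{2k}=\Lambda_0$, it has no solution for large $n$. Either way $|\Pi(\omega,\tau)|=O(n^b)$, and the limit is zero by Observation 1. We set $K(\omega,\tau)=\emptyset$.

\medskip
\noindent Case 2: (C1) is an identity. Then $\Lambda_{2k}=\Lambda_0$, so $D_{2k}=\emptyset$ and $\omega$ is even. Only $O(n^b)$ of the vectors satisfying (C2) violate (C3). By Assumption B(i) and (ii), therefore,
\begin{equation}\label{riemann}
\frac1p\sum_{\pi\in\Pi(\omega,\tau)}\E Y_\pi=\frac np\cdot\frac1{n^{b+1}}\sum_{m:\ \text{(C2)}}\ \prod_{a=1}^bf_{k_a}(l_a/n)+o(1).
\end{equation}
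Condition (C2) is a fixed finite list of inequalities, including $1\le\pi(t)\le p$ for even $t$ and $1\le\pi(t)\le n$ for odd $t$. After division by $n$, each has the form $\psi(m/n)\ge\gamma_n$. Here $\gamma_n$ has a finite limit $\gamma$, and $\psi$ is a non-trivial linear combination of $\Lambda_{t-1}$ and $\Lambda_t$ for some $t$. These two forms are linearly independent, because their span contains both $\Lambda_{t-1}$, which involves $z_0$, and $z_{\omega[t]}$, which does not. So $\psi\ne0$.

Let $K(\omega,\tau)$ be the set of $z\in[0,y]\times I^b$ that satisfy all the limiting inequalities $\psi(z)\ge\gamma$. If exactly one of the conditions (C2) and $m/n\in K(\omega,\tau)$ holds, then $m/n$ lies in a fixed bounded set and within distance $o(1)$ of one of the hyperplanes $\psi=\gamma$. There are $o(n^{b+1})$ such $m$. So in \eqref{riemann} we may sum over $m/n\in K(\omega,\tau)$ instead. This gives $n/p$ times a Riemann sum of the Riemann integrable function $\one_{K(\omega,\tau)}(z)\prod_af_{k_a}(z_a)$, and the limit is \eqref{integral}.
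\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Sum Lemma \ref{lem:polytope} over the finitely many pairs $(\omega,\tau)$. The $k$th moment of the EESD of $S_{Z_A}$ converges to
\begin{equation}\label{momentsA}
\beta_k^A=\frac1y\sum_{\substack{\omega\in\mathcal P(2k)\\ \omega\text{ even}}}\ \sum_{\tau\in[q]^{2k}}\int_{K(\omega,\tau)}\prod_{a=1}^bf_{k_a}(z_a)\,dz .
\end{equation}
An even word has $b\le k$, and $I$ has length $|I|\ge1$. Hence $\beta^A_k\le(q^2|I|)^k\alpha_k$. Assumption B(iii) and Result \ref{tools}(i) now give the first assertion.

By \eqref{link}, each $x_l$ occurs at most $q$ times in any row of $A$. So \eqref{metric} and Jensen's inequality give
\[
\rho(\E\mu_{S_A},\E\mu_{S_{Z_A}})\le\E\,\rho(\mu_{S_A},\mu_{S_{Z_A}})\le\Big(q\sum_l\E\big[x_l^2\one_{\{|x_l|>t_n\}}\big]\Big)^{1/2},
\]
which tends to zero under \eqref{truncA}.
\end{proof}

\begin{remark}
The polytopes can be read off from \eqref{linear}. For $A=T$ there is one type, $c_t=d_t=0$, and $\Lambda_t(z)=z_0+\sum_{s\le t}(-1)^sz_{\omega[s]}$. Case 2 occurs exactly when every letter appears equally often in odd and in even positions, that is, for the \textit{symmetric words} of \cite{BS}. The polytope is then given by $0\le\Lambda_t\le y$ for even $t$ and $0\le\Lambda_t\le1$ for odd $t$.
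\end{remark}

\end{document}
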